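# Distributed Optimization under Second-order Similarity on Every Network: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a $\mu$-strongly convex average of $n$ functions that are stored at the nodes of a connected graph and are $\delta$-similar to second order. The cost is the total number of vectors sent over links. For every graph, we show that the optimal cost is $n+\Gamma\sqrt{\delta/\mu}$, up to a factor $n^{o(1)}$ and the logarithm of the accuracy, where $\Gamma$ is an explicit packing parameter of the graph. We identify $\Gamma$ under average similarity, under component similarity, and under component similarity with convex components. The upper bounds need no smoothness. The lower bounds hold for adaptive randomized algorithms with no linear-span assumption. In particular, a two-dimensional grid is almost as cheap as a star, and on some trees the three assumptions have polynomially different complexities.

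## 1 Introduction

Let $G$ be a connected undirected graph on $n\ge3$ nodes. Node $i$ has access to a differentiable function $f_i$ and can talk only to its neighbors. Together the nodes must solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where $f$ is $\mu$-strongly convex. When the local data sets resemble each other, the differences $f_i-f$ have curvature $\delta$ far below that of $f$. One then hopes for a communication cost governed by $\kappa:=\delta/\mu$.

If all nodes take part in every step, the cost is $\tilde O(n\sqrt\kappa)$ messages [10]. On a star, sampling the clients does better. Khaled and Jin [9] obtained $\tilde O(n+n^{3/4}\sqrt\kappa)$. Lin, Han, Ye and Zhang [13] reached this rate with AccSVRS, without assuming smooth or convex components. They also proved a nearly matching lower bound under average similarity, for linear-span methods with a fixed sampling distribution, and asked what happens under other similarity assumptions.

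These savings rely on every client being one hop from the master. On a general graph, three questions arise.

1. Does sampling still help? On a square grid a random client is about $\sqrt n$ hops away, which makes AccSVRS more expensive than full participation.
2. Which property of the graph determines the cost? Bounds in terms of the spectral gap [19, 22] count rounds, and are tight only for suitably chosen graphs.
3. Does the answer depend on the form of the similarity assumption?

We answer all three.

### 1.1 Main Contributions

An *$(H,p,r)$-packing* of $G$ consists of $H\ge2$ sets of $pn\geq 1$ nodes each, at pairwise distance at least $r\ge1$. Define
$$\Gamma_{\rm CSS}=\max rH\,p^{1/2},\qquad \Gamma_{\rm SS}=\max rH^{5/4}p^{1/2},\qquad \Gamma_{\rm AveSS}=\max rH\,p^{1/4},\tag{2}$$
with the maxima taken over all packings. The subscripts stand for component similarity with convex components, component similarity, and average similarity. We write $\Gamma$ for the parameter of the assumption in force.

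- **Upper bound.** On every graph, our method reaches relative accuracy $\varepsilon$ with $n^{o(1)}(n+\Gamma\sqrt\kappa)\log(1/\varepsilon)$ messages (Theorem 3.6). The factor $n^{o(1)}$ depends only on $n$.
- **Lower bound.** On every graph, $\Omega(n+\Gamma\sqrt\kappa\log(1/\varepsilon))$ messages are necessary (Theorem 4.4). This holds for arbitrary randomized algorithms with local gradient and proximal oracles, even if messages have unlimited size.
- **Consequences.** A grid has the same complexity as a star up to $n^{o(1)}$, under each assumption. The three parameters in (2) can have three different polynomial orders on one tree (Section 5).

**Table 1.** Total messages, without logarithmic and $n^{o(1)}$ factors. Here $E$ is the set of links and $\chi$ is the inverse spectral gap.

| Method | General graph | Square grid | Assumption |
|---|---|---|---|
| Accelerated SONATA [22] | $\lvert E\rvert\sqrt{\chi\kappa}$ | $n^{3/2}\sqrt\kappa$ | SS, smoothness |
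| Accelerated Extragradient [10] on a spanning tree | $n\sqrt\kappa$ | $n\sqrt\kappa$ | SS |
| AccSVRS [13] along shortest paths | $\operatorname{diam}(G)(n+n^{3/4}\sqrt\kappa)$ | $n^{3/2}+n^{5/4}\sqrt\kappa$ | AveSS |
| **This paper, upper and lower** | $n+\Gamma_{\rm AveSS}\sqrt\kappa$ | $n+n^{3/4}\sqrt\kappa$ | AveSS |
| **This paper, upper and lower** | $n+\Gamma_{\rm SS}\sqrt\kappa$ | $n+n^{3/4}\sqrt\kappa$ | SS |
| **This paper, upper and lower** | $n+\Gamma_{\rm CSS}\sqrt\kappa$ | $n+\sqrt{n\kappa}$ | CSS |

### 1.2 Related Work

**Optimization under similarity.** The full-participation theory includes DANE [20], the round lower bound of [1], and the optimal method of [10]. Client sampling is studied in [7, 9, 13], and Wang [24] treats a cap on the number of clients per round. These sampling results assume direct access to every client. Peng, Tang and Jia [18] prove oracle lower bounds for individually smooth nonconvex finite sums by spreading a weak signal over all components. Our SS instance shares this principle but uses a different construction.

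**Optimization on networks.** Gossip methods [19, 22] use every link in every round. Token methods [6] save messages by moving the model through the graph. Tyurin [23] gives graph-dependent time bounds for nonconvex stochastic problems. Guarantees for each fixed topology are an established goal in distributed computing [4, 5].

**Techniques we borrow.** Our local step is the sliding step of [10, 11, 13], and our outer loop follows Monteiro and Svaiter [15]. The recursion combines inexact accelerated proximal points [14], nested variance reduction [26] and recursive preconditioning [21]. The analysis uses ball growing [2] and leave-one-out stability [3]. The lower bound uses random rotations with flat regions [25], Nesterov's chain [17], and the spectral radius of a regular tree [8].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the distance in $G$, and $x_*$ for the minimizer of $f$. The Bregman divergence of $h$ is $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. A strongly convex function $\Phi$ has minimizer $x_\Phi$, and $\operatorname{gap}_\Phi(x):=\Phi(x)-\Phi(x_\Phi)$. A random output $\hat x$ is *$\varepsilon$-accurate* if $\mathbb E\operatorname{gap}_f(\hat x)\le\varepsilon\operatorname{gap}_f(0)$.

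**Definition 2.1.** Put $e_i(x,y)=\nabla[f_i-f](x)-\nabla[f_i-f](y)$. The functions satisfy

- *AveSS* if $\frac1n\sum_i\|e_i(x,y)\|^2\le\delta^2\|x-y\|^2$ for all $x,y$;
- *SS* if $\|e_i(x,y)\|\le\delta\|x-y\|$ for all $i,x,y$;
- *CSS* if they satisfy SS and every $f_i$ is convex.

Let $\Delta=\sqrt n\,\delta$ under AveSS and $\Delta=\delta$ otherwise. Then every $\nabla[f_i-f]$ is $\Delta$-Lipschitz.

**Oracle and cost.** Given $(x,\nu)$, the oracle of node $i$ returns $f_i(x)$, $\nabla f_i(x)$ and $\arg\min_u\{f_i(u)+\frac\nu2\|u-x\|^2\}$. We require $\nu\ge\Delta$, so that the minimizer exists and is unique. Under CSS any $\nu>0$ is allowed. Each message over a link costs one unit, and in our algorithms a message is one vector. The nodes know $G,\delta,\mu$ and share a random seed.

**Proposition 2.2.** *Every packing satisfies $Hp\le1$ and $rH\le2n$. Moreover, $\sqrt n\le\Gamma_{\rm CSS}\le\Gamma_{\rm SS}\le\Gamma_{\rm AveSS}\le2n$.*

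The proof is in Appendix A.

## 3 Algorithm and Theory

**Assumption 1.** $f$ is $\mu$-strongly convex, $\delta\ge\mu>0$, and one of AveSS, SS and CSS holds.

We choose a master node $o$ uniformly at random, once. Fix
$$m=\left\lceil e^{\sqrt{\log n\log\log n}}\right\rceil,\qquad \theta=\frac1{400m^4},\qquad \nu_j=m^{2j}\max\{\mu,\delta/n\}.$$
Let $J$ be the least integer with $\nu_J\ge3\Delta/\theta$. Let $T=O(m\log m)$ be the least integer with $5m^2(1-\frac1{4m})^{2T}\le\theta$.

The idea is to sample at all scales. One tree can serve many sampled nodes, so a large sample costs less per node than a small one. We therefore build a hierarchy of regularized problems. Weakly regularized problems need large samples but are solved rarely. Strongly regularized problems are solved often but need only small samples.

### 3.1 Subproblems and the Local Step

A *subproblem* with anchor $w$ and parameter $\nu$ is a function
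$$\Phi_{w,g,\nu}(x)=D_f(x,w)+\langle g,x-w\rangle+\frac\nu2\|x-w\|^2 .$$
It is $\nu$-strongly convex, and its gradient at $w$ is the known vector $g$. Without communicating, the master can compute
$$\operatorname{Loc}_\nu(w,g)=\arg\min_x\Big\{D_{f_o}(x,w)+\langle g,x-w\rangle+\frac{\nu+2\Delta}2\|x-w\|^2\Big\}.$$

**Lemma 3.1.** *Let $\Phi=\Phi_{w,g,\nu}$ and $y=\operatorname{Loc}_\nu(w,g)$. Then $\operatorname{gap}_\Phi(y)\le\frac32\Delta\|w-x_\Phi\|^2$ and $\|\nabla\Phi(y)\|\le3\Delta\|w-x_\Phi\|$.*

All proofs for this section are in Appendix B.

### 3.2 Communication Cost of Gradient Estimates

To evaluate $\nabla\Phi$ at a new point $y$, the master needs $\nabla f(y)-\nabla f(w)$. We measure the error of an estimate in the geometry of $\Phi$.

**Definition 3.2.** Let $\Phi$ be a subproblem with anchor $w$. An estimate $\nabla f(y)-\nabla f(w)+\xi$ is *accurate for $\Phi$* if
$$|\langle\xi,u-x_\Phi\rangle|\le\theta^2\big(\operatorname{gap}_\Phi(u)+\operatorname{gap}_\Phi(y)+\operatorname{gap}_\Phi(w)\big)\quad\text{for all }u.\tag{3}$$

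By strong convexity, $\|\xi\|\le\frac12\theta^2\nu\|y-w\|$ is sufficient. This takes on the order of $(\delta/\nu)^2$ samples, and convexity of the components does not lower that number. For example, take the Hessians $\left(\begin{smallmatrix}L&\pm\delta\\ \pm\delta&\delta^2/L\end{smallmatrix}\right)$ with $L$ huge. A unit move along the nearly flat second axis produces gradient noise of size $\delta$.

That noise points in a direction of high curvature, where it does little harm. The next lemma shows that this is a general fact about convex components, even when the curvature varies arbitrarily. About $\delta/\nu$ samples then suffice.

**Lemma 3.3.** *Assume CSS. Let $\Phi$ be a subproblem with parameter $\nu$, let $\mathcal K=\{u:\operatorname{gap}_\Phi(u)\le\mathcal E\}$ with $\mathcal E>0$, and fix $x\in\mathcal K$. Put $\rho=\min\{1/5,\sqrt{\nu/(2\delta)}\}$. For $k\ge\rho^{-2}$ independent uniform nodes $i_1,\dots,i_k$,*
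$$\mathbb E\max_{u\in\mathcal K}\Big|\Big\langle\frac1k\sum_{l=1}^ke_{i_l}(x,x_\Phi),\,u-x_\Phi\Big\rangle\Big|=O\Big(\frac{\log(1/\rho)}{\rho\sqrt k}\Big)\,\mathcal E .$$

The graph enters the upper bound only through the following proposition.

**Proposition 3.4.** *Let $\delta/n\le\nu\le3\Delta/\theta$ and $0<\beta<1/2$. There is a procedure $\operatorname{Poll}_\nu(y,w)$ with the following properties.*

1. *For every master and every $y,w,g$, its output is accurate for $\Phi_{w,g,\nu}$ with probability at least $1-\beta$.*
2. *Its message pattern does not depend on $y$, $w$ or the functions. In expectation over the master and the samples, it sends at most $(m\log(n/\beta))^{O(1)}\,\Gamma\sqrt{\delta/\nu}$ messages.*

Under CSS the procedure samples uniformly. Under SS it samples small remote parts of the graph less often. Under AveSS it samples uniformly when $\nu$ is small, and from a neighborhood of the master when $\nu$ is large.

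### 3.3 Recursive Sliding: RS

> **Algorithm 1.** $\operatorname{RS}_j(w,g)$
>
> 1. If $j=J$, return $\operatorname{Loc}_{\nu_J}(w,g)$.
> 2. Set $y_0=z_0=w$ and $\lambda=\nu_{j+1}-\nu_j$.
> 3. For $t=0,\dots,T-1$:
>    - $x_t=(my_t+z_t)/(m+1)$
>    - $g_t=g+\operatorname{Poll}_{\nu_j}(y_t,w)+\nu_j(y_t-w)+\lambda(y_t-x_t)$
>    - $y_{t+1}=\operatorname{RS}_{j+1}(y_t,g_t)$
>    - $z_{t+1}=y_t+m(y_{t+1}-y_t)$
> 4. Return $y_T$.

The recursive call is anchored at $y_t$, whose function gap is under control. The extrapolated point $x_t$ could have an arbitrarily large gap, which would make (3) useless.

**Lemma 3.5.** *Let $\Phi=\Phi_{w,g,\nu_j}$. Suppose that every poll during $\operatorname{RS}_j(w,g)$ is accurate for the subproblem of the call that makes it. Then the output $y$ satisfies $\operatorname{gap}_\Phi(y)\le\theta\operatorname{gap}_\Phi(w)$.*

### 3.4 Accelerated Outer Loop: AccRS

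The outer loop uses exact gradients of $f$, each costing $2(n-1)$ messages on a spanning tree. Let $K=\lceil\sqrt{12\nu_0/\mu}\rceil$. Let $I=O(\log n)$ be the least integer with $\theta^I\le(\nu_0/\Delta)^3/108$. All polls use $\beta=1/(4IT^J)$.

> **Algorithm 2.** One stage of AccRS, started at $y_0=z_0$
>
> For $k=1,\dots,K$:
> 1. Set $x_k=\frac{(k-1)y_{k-1}+2z_{k-1}}{k+1}$ and $\Phi=f+\frac{\nu_0}2\|\cdot-x_k\|^2$.
> 2. Make an *attempt*. Set $w=\operatorname{Loc}_{\nu_0}(x_k,\nabla\Phi(x_k))$, apply $w\leftarrow\operatorname{RS}_0(w,\nabla\Phi(w))$ $I$ times, and set $y_k=\operatorname{Loc}_{\nu_0}(w,\nabla\Phi(w))$.
> 3. If $\|\nabla\Phi(y_k)\|>\nu_0\|y_k-x_k\|$, go back to step 2.
> 4. Set $z_k=z_{k-1}-\frac k{2\nu_0}\nabla f(y_k)$.
>
> Return $y_K$. If $8K$ attempts in total do not suffice, stop and return $y_0$.

**Theorem 3.6.** *Let Assumption 1 hold and $0<\varepsilon\le1/2$. On every connected graph, $\lceil\log_2(1/\varepsilon)\rceil$ successive stages of AccRS, started at $0$, give an $\varepsilon$-accurate output. The expected number of messages is at most*
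$$e^{O(\sqrt{\log n\log\log n})}\,\Big(n+\Gamma\sqrt{\delta/\mu}\Big)\log\frac1\varepsilon .$$

**Remark 3.7.** Under AveSS, the assumptions on the functions are those of [13]. No smoothness constant appears, even inside a logarithm. Only the master uses its proximal oracle, which we take to be exact. On the star under AveSS, the bound of [13] is sharper by the $n^{o(1)}$ factor.

## 4 Lower Bound

### 4.1 Definition of Algorithms

**Definition 4.1.** An execution of a *$Q$-step algorithm* has at most $Q$ steps. A step is an oracle call at a node, a message over a link, or the final output at a node. The *schedule* lists the type and location of all steps, and it may depend in any way on the instance and the random seed. Each query, message and output is an arbitrary measurable function of the seed, the schedule, and the oracle answers and messages that the acting node has received so far.

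Messages may have any size. The freedom in the schedule covers adaptive sampling, random stopping and signalling by silence. The number $Q$ can be arbitrarily large, provided that it is fixed before the dimension. AccRS satisfies this definition.

### 4.2 The Construction and Results

Take a packing that attains $\Gamma$. From its sets, form $B$ disjoint groups of $b+1$ sets each, with parameters as follows.

| Assumption | $b$ | $B$ | $\gamma$ |
|---|---|---|---|
| CSS | $1$ | $\lfloor H/2\rfloor$ | $p\kappa/10$ |
| AveSS | $1$ | $\lfloor H/2\rfloor$ | $\sqrt p\,\kappa/10$ |
| SS | $H-1$ | $1$ | $p\sqrt b\,\kappa/10$ |

In every case $bB\ge H/3$ and $rH\sqrt\gamma=\Theta(\Gamma\sqrt\kappa)$. Each group receives its own block of variables in $\mathbb R^{d_0}$. We describe the block of one group $A_1,\dots,A_{b+1}$.

Let $\mathcal W$ consist of the words of length at most $M$ over $\{1,\dots,b+1\}$ that do not start with $1$ and have no two equal adjacent letters. They form a $b$-ary tree rooted at the empty word $\varnothing$. Write $\omega^-$ for the parent of $\omega$. Draw a uniformly random orthonormal family $(u_\omega)_{\omega\in\mathcal W}$, independently for each block, and put $x_\omega=\langle u_\omega,x\rangle$.

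For $\eta>0$, take a smooth $\sigma:\mathbb R\to[0,1]$ with $|\sigma'|,|\sigma''|\le\eta$ that equals $1$ on $[-1/\eta,\infty)$ and $0$ on some half-line $(-\infty,-Z]$. For $\omega\ne\varnothing$ define
$$\psi_\omega(x)=x_\omega x_{\omega^-}\,\sigma\Big(\log\frac{(x_\omega^2+x_{\omega^-}^2)^{1/2}}{\|x\|}\Big),\qquad \Psi_j=\sum_{\omega\text{ ends in }j}\psi_\omega ,$$
with $\psi_\omega=0$ when $x_\omega=x_{\omega^-}=0$. Define $q\in(0,1)$ by $\gamma=q/(1-q)^2$, and let $c=1/(1-q)$. Node $i$ holds
$$F_i(x)=\|x\|^2-2cx_\varnothing+\begin{cases}\displaystyle\frac\gamma p\sum_j\mathbb 1_{i\in A_j}\big(\|x\|^2-\mathbb 1_{j=1}x_\varnothing^2-2\Psi_j(x)\big)&\text{(CSS, AveSS)},\\[2mm] \displaystyle\gamma(2\|x\|^2-x_\varnothing^2)-\frac{2\gamma}{p\sqrt b}\sum_j\mathbb 1_{i\in A_j}\Psi_j(x)&\text{(SS)}.\end{cases}$$
In both cases the average over the nodes is
$$F(x)=\|x\|^2-2cx_\varnothing+\gamma\Big(2\|x\|^2-x_\varnothing^2-\frac2{\sqrt b}\sum_{\omega\ne\varnothing}\psi_\omega(x)\Big).\tag{4}$$
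Finally, $f_i$ is $\mu$ times the sum of the functions $F_i$ of all blocks.

**Proposition 4.2.** *For every $M$ and all sufficiently small $\eta$, independently of $d_0$, the instance satisfies Assumption 1 in the corresponding form.*

The minimizer is spread evenly over the words of each level. Discovering a word requires information to visit the sets $A_j$ in the order of its letters. A short execution can follow only a small fraction of these orders.

**Lemma 4.3.** *Fix $Q$. Take $M$ large, then $\eta$ small, then $d_0$ large. For every $Q$-step algorithm, with probability at least $3/4$, the output $\hat x$ and the number $C$ of messages satisfy*
$$\frac{\operatorname{gap}_f(\hat x)}{\operatorname{gap}_f(0)}\ge\frac1{10}\exp\Big(-\frac2{\sqrt\gamma}\Big(\frac{36C}{rH}+3\Big)\Big).$$

**Theorem 4.4.** *Fix a connected graph, one of the three assumptions, $\delta\ge\mu>0$ and $0<\varepsilon\le1/100$. For every $Q$ there is a dimension $d$ with the following property. Any $Q$-step algorithm that is $\varepsilon$-accurate on all instances on $\mathbb R^d$ satisfying that assumption sends, on some such instance,*
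$$\Omega\Big(n+\Gamma\sqrt{\delta/\mu}\,\log\frac1\varepsilon\Big)$$
*messages in expectation. The implied constant is universal.*

The proofs are in Appendix C. Theorems 3.6 and 4.4 agree up to $n^{o(1)}$ whenever $\Gamma\sqrt\kappa\ge n$, which holds on every graph once $\kappa\ge n$. Otherwise they can also differ by a factor $\log(1/\varepsilon)$ on the term $n$.

## 5 Examples

**Table 2.** Orders of the packing parameters.

| Graph | $\Gamma_{\rm CSS}$ | $\Gamma_{\rm SS}$ | $\Gamma_{\rm AveSS}$ |
|---|---|---|---|
| Star or complete graph | $n^{1/2}$ | $n^{3/4}$ | $n^{3/4}$ |
| Square grid | $n^{1/2}$ | $n^{3/4}$ | $n^{3/4}$ |
| Star with an attached path of length $n^{0.82}$ | $n^{0.73}$ | $n^{0.75}$ | $n^{0.775}$ |
| Spider with $\sqrt n$ legs of length $\sqrt n$ | $n^{3/4}$ | $n^{7/8}$ | $n^{7/8}$ |
| Path or ring | $n$ | $n$ | $n$ |

Since $p\le1/H$, the first expression in (2) is at most $r\sqrt H$ and the other two are at most $rH^{3/4}$.

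- On the star and the complete graph, $r\le2$. On the grid, $r^2H=O(n)$. In these cases singletons attain the stated orders.
- On the spider, $r=O(\sqrt n)$ and $rH\le2n$. The outer halves of the legs attain the stated orders.
- On the path and the ring, take two distant quarters.
- For a star with an attached path of length $s$, packings with $r\le2$ give the values of the star. If $r>2$, all sets but one lie in the path, so $rH=O(s)$ and $Hp=O(s/n)$. Such packings contribute $s\sqrt{s/n}$ to the first two parameters and $s(s/n)^{1/4}$ to the third. Two distant quarters of the path attain these values.

The grid and the spider both have diameter $\Theta(\sqrt n)$ and random-walk spectral gap $\Theta(1/n)$. These two quantities therefore do not determine the complexity.

## 6 Conclusion

Under each of the three similarity assumptions, the communication cost on a network is determined by how many large, well-separated sets of nodes it contains. Recursive sliding attains this cost up to $n^{o(1)}$. We do not know whether that factor can be made polylogarithmic. Our results concern a known, static network and dimension-free guarantees, and they do not address changing networks or low dimension.

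## A Auxiliary Results

**Proof of Proposition 2.2.** The sets of a packing are disjoint, so $Hp\le1$. Their open $r/2$-neighborhoods are also disjoint, and each contains at least $r/2$ nodes of a shortest path to another set. Hence $rH\le2n$. These two facts give the chain of upper bounds. The packing by all singletons gives $\Gamma_{\rm CSS}\ge\sqrt n$. ∎

**Lemma A.1** (Nesterov's step with an error). *Let $\mathcal M$ be $\lambda$-smooth and $\lambda/m^2$-strongly convex, with minimum value $0$ at $\bar x$. Put $V(y,z)^2=\frac{2m^2}\lambda\mathcal M(y)+\|z-\bar x\|^2$. Let*
$$x=\frac{my+z}{m+1},\qquad y^+=x-\frac1\lambda\nabla\mathcal M(x)+e,\qquad z^+=y+m(y^+-y).$$
*Then $V(y^+,z^+)\le(1-\frac1{2m})V(y,z)+\sqrt2\,m\|e\|$.*

*Proof.* Rescale $\mathcal M$ so that $\lambda=m^2$. Put $a=1/m$, $v=\nabla\mathcal M(x)$ and $\tilde z=(1-a)z+ax$. First let $e=0$. Then
$$z^+=\tilde z-av,\qquad a(\tilde z-\bar x)=a(x-\bar x)+(1-a)(x-y),\qquad 2\mathcal M(y^+)\le2\mathcal M(x)-a^2\|v\|^2 .$$
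Expanding $\|z^+-\bar x\|^2$ and using convexity of the squared norm,
$$\begin{aligned}V(y^+,z^+)^2\le{}& a\big[2\mathcal M(x)-2\langle v,x-\bar x\rangle+\|x-\bar x\|^2\big]\\&+(1-a)\big[2\mathcal M(x)-2\langle v,x-y\rangle+\|z-\bar x\|^2\big].\end{aligned}$$
The first bracket is nonpositive by strong convexity, and the second is at most $V(y,z)^2$.

Since $\|\nabla\mathcal M\|^2\le2m^2\mathcal M$, the function $\sqrt{2\mathcal M}$ is $m$-Lipschitz. An error $e$ therefore changes each of $\sqrt{2\mathcal M(y^+)}$ and $\|z^+-\bar x\|$ by at most $m\|e\|$. ∎

**Lemma A.2** (Median trick [16]). *Let $X_1,\dots,X_N$ be independent with $\mathbb E\|X_l-x\|^2\le s^2$. Among the balls that are centered at one of these points and contain more than half of them, choose a smallest one. With probability at least $1-e^{-N/8}$, its center is within $6s$ of $x$.*

*Proof.* By Markov's and Hoeffding's inequalities, with this probability more than half of the points are within $2s$ of $x$. The chosen ball then has radius at most $4s$ and contains one of them. ∎

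**Lemma A.3** (A consequence of [12, Theorem 6.21]). *Let $X_1,\dots,X_k$ be independent mean-zero vectors in a finite-dimensional normed space, with $\|X_l\|_\circ\le a$. With probability at least $1-\beta$,*
$$\Big\|\sum_lX_l\Big\|_\circ\le C_0\log(2/\beta)\Big(\mathbb E\Big\|\sum_lX_l\Big\|_\circ+a\Big),$$
*where $C_0$ is a universal constant.*

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

The function $h=f_o-f+\Delta\|\cdot\|^2$ is convex and $3\Delta$-smooth, and $y$ minimizes $\Phi+D_h(\cdot,w)$. Hence
$$\Phi(y)\le\Phi(x_\Phi)+D_h(x_\Phi,w)\le\Phi(x_\Phi)+\tfrac32\Delta\|w-x_\Phi\|^2 .$$
Optimality gives $\nabla\Phi(y)=\nabla h(w)-\nabla h(y)$. By cocoercivity of $\nabla h$ and monotonicity of $\nabla\Phi$,
$$\frac{\|\nabla\Phi(y)\|^2}{3\Delta}\le\langle\nabla\Phi(y),w-y\rangle\le\langle\nabla\Phi(y),w-x_\Phi\rangle .$$
The second claim follows by Cauchy–Schwarz. ∎

### B.2 Proof of Lemma 3.3

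**Normalization.** Translate so that $x_\Phi=0$. Rescale the variable and the function values so that $\delta=\mathcal E=1$; this preserves $\nu/\delta$. Put
$$\phi_i=D_{f_i}(\cdot,0),\qquad \phi=\frac1n\sum_i\phi_i,\qquad h_i=\phi_i-\phi .$$
The $\phi_i$ are convex and nonnegative. The $h_i$ average to zero, have $1$-Lipschitz gradients, and satisfy $\nabla h_i(0)=0$. The vectors in the lemma are $\xi_i:=\nabla h_i(x)$.

Since $\operatorname{gap}_\Phi=\phi+\frac\nu2\|\cdot\|^2$, every $u\in\mathcal K$ satisfies
$$\phi(u)\le1,\qquad \|u\|\le1/\rho,\qquad \|\nabla h_i(u)\|\le1/\rho .$$
Let $\bar t=1-\rho$. By convexity, $tx+u\in\mathcal K$ for all $t\in[0,\bar t\,]$ and $u\in\rho\mathcal K$.

**A regularizer.** Put $\tau(t)=\min\{t,\bar t-t\}$ and
$$R(u)=\int_\rho^{\bar t-\rho}\frac{\phi(tx+u)+\frac12\|u\|^2}{\tau(t)}\,dt,\qquad \Lambda=\int_\rho^{\bar t-\rho}\frac{dt}{\tau(t)}=2\log\frac{\bar t}{2\rho}\ge1 .$$
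Then $R$ is $1$-strongly convex, and $0\le R\le\frac32\Lambda$ on $\rho\mathcal K$.

For $u,u'\in\rho\mathcal K$, write $v=u'-u$, $u_s=u+sv$ and
$$\mathcal H=\langle\nabla R(u')-\nabla R(u),v\rangle\ge\|v\|^2 .$$
We claim that
$$|\langle\xi_i,v\rangle|\le(\sqrt{X_i}+7)\sqrt{\mathcal H},\qquad X_i:=\max_{0\le s\le1}\big[\phi_i(u_s)+\phi_i(\bar tx+u_s)\big].\tag{5}$$

For a function $\varphi$, let
$$\square\varphi=\int_0^1\big\langle\nabla\varphi((\bar t-\rho)x+u_s)-\nabla\varphi(\rho x+u_s),\,v\big\rangle\,ds .$$
Suppose that $\varphi$ is convex, nonnegative and $C^2$. Then $\square\varphi=\int_0^1\!\int_\rho^{\bar t-\rho}x^\top\nabla^2\varphi\,v\,dt\,ds$, where the Hessian is evaluated at $tx+u_s$. Cauchy–Schwarz gives
$$(\square\varphi)^2\le\Big(\int_0^1\!\!\int_0^{\bar t}\tau(t)\,x^\top\nabla^2\varphi\,x\,dt\,ds\Big)\Big(\int_\rho^{\bar t-\rho}\!\!\int_0^1\frac{v^\top\nabla^2\varphi\,v}{\tau(t)}\,ds\,dt\Big).$$
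The inner integral in the first factor equals $\varphi(u_s)+\varphi(\bar tx+u_s)-2\varphi(\bar tx/2+u_s)$. Therefore
$$(\square\varphi)^2\le\max_s\big[\varphi(u_s)+\varphi(\bar tx+u_s)\big]\int_\rho^{\bar t-\rho}\frac{\langle\nabla\varphi(tx+u')-\nabla\varphi(tx+u),v\rangle}{\tau(t)}\,dt .$$
By mollification, this inequality holds for every nonnegative differentiable convex $\varphi$.

For $\varphi=\phi$ the last integral is at most $\mathcal H$. The same holds for $\varphi=\phi_i$, because $\nabla h_i$ is $1$-Lipschitz. Hence $|\square h_i|\le(\sqrt{X_i}+\sqrt2)\sqrt{\mathcal H}$. Also $\|(\bar t-\rho)x+u_s-x\|\le3$ and $\|\rho x+u_s\|\le2$, so $|\square h_i-\langle\xi_i,v\rangle|\le5\|v\|$. This proves (5).

**Stability.** Let $S=\sum_l\xi_{i_l}$ and $i=i_1$. Over $\rho\mathcal K$, let $u'$ maximize $\langle S,\cdot\rangle-\sqrt kR$ and let $u$ maximize $\langle S-\xi_i,\cdot\rangle-\sqrt kR$. Then $u$ is independent of $i$. Adding the two first-order optimality conditions gives
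$$W:=\sqrt k\,\langle\xi_i,v\rangle\ge k\mathcal H .$$
Together with (5), this yields $W\le(\sqrt{X_i}+7)^2\le2X_i+98$.

Put $Y=h_i(u)+h_i(\bar tx+u)$, so that $\mathbb EY=0$. On $\mathcal K$ we have $\phi\le1$, and $h_i$ is $1/\rho$-Lipschitz. Also $\|v\|/\rho\le\sqrt{k\mathcal H}\le\sqrt W$. Hence $X_i\le2+Y+2\sqrt W$, and
$$W\le102+2Y+4\sqrt W\le110+2Y+W/2 .$$
Thus $\mathbb EW\le220$.

Since $\mathbb E\langle\xi_i,u\rangle=0$, symmetry among the samples gives $\mathbb E\langle S,u'\rangle=k\,\mathbb E\langle\xi_i,v\rangle\le220\sqrt k$. By the definition of $u'$,
$$\mathbb E\max_{\rho\mathcal K}\langle S,\cdot\rangle\le\big(220+\tfrac32\Lambda\big)\sqrt k .$$
The same argument applies to the vectors $-\xi_i$, since (5) bounds an absolute value. Add the two bounds and divide by $\rho k$. ∎

### B.3 Proof of Proposition 3.4

**Step 1: partitions of the graph.** For each scale $r=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, we partition the nodes into *cells* with the following properties.

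- Distances within a cell are at most $2r\log_2(2n)$.
- Each cell has a *core* containing at least half of its nodes.
- Different cores are at distance at least $r$.

For $r=1$ use singletons. For $r\ge2$, pick an unassigned node, and let $U_t$ be the set of unassigned nodes within distance $tr$ of it. Take the least $t\ge0$ with $|U_{t+1}|\le2|U_t|$. Then $t\le\log_2n$. Make $U_{t+1}$ a cell with core $U_t$, and repeat. The largest scale has a single cell.

At each scale, set aside one largest cell and call the others *minor*. A *class* is a nonempty collection consisting of all minor cells of one scale $r$ with sizes in $[a,2a)$, where $a$ is a power of two. There are $O(\log^2n)$ classes.

For a class with $H$ cells, put $p=2a/n$, so that each cell holds at most a fraction $p$ of the nodes. The cores of these cells and of the largest cell contain an $(H+1,\lceil a/2\rceil/n,r)$-packing. Hence
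$$rHp^{1/2}\le2\Gamma_{\rm CSS},\qquad rH^{5/4}p^{1/2}\le2\Gamma_{\rm SS},\qquad rHp^{1/4}\le2\Gamma_{\rm AveSS}.\tag{6}$$

**Step 2: routing.** Every set $U$ of nodes lies in a subtree of $G$ whose number of edges is at most
$$4\log_2(2n)\sum_{\text{classes}}r\cdot\#\{\text{cells of the class that meet }U\}.\tag{7}$$
To build it, go through the scales in increasing order. Whenever two nodes of $U$ share a cell but are not yet connected, join them by a shortest path. After scale $r$, the number of components is at most one plus the number of minor cells of that scale meeting $U$. Each path added at scale $2r$ merges components and has length at most $4r\log_2(2n)$. A spanning tree of the resulting subgraph satisfies (7).

Put $d_i=\nabla f_i(y)-\nabla f_i(w)$. If $o\in U$, the master obtains any prescribed linear combination of $(d_i)_{i\in U}$ with three messages per tree edge. It sends $y$ and $w$ outward and collects partial sums. So it remains to specify the estimators and bound the expected number of cells they meet in each class.

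Below, $\lesssim$ hides factors $(m\log(n/\beta))^{O(1)}$.

**Step 3: CSS.** Return the average of $d_i$ over
$$k=\big\lceil C_1\theta^{-4}\rho^{-2}\log^2(1/\rho)\log^2(4/\beta)\big\rceil$$
uniform samples, where $\rho$ is as in Lemma 3.3 and $C_1$ is a large constant. Since $\delta/n\le\nu\le3\delta/\theta$, we have $k\lesssim\delta/\nu$.

Let $\mathcal E=\operatorname{gap}_\Phi(y)+\operatorname{gap}_\Phi(w)$. If $\mathcal E=0$, then $y=w$ and there is no error. Otherwise define the norm $\|\xi\|_\circ=\max_{u\in\mathcal K}|\langle\xi,u-x_\Phi\rangle|$. For $x\in\{y,w\}$,
$$\|e_i(x,x_\Phi)\|_\circ\le2\delta\mathcal E/\nu\le\mathcal E/\rho^2 .$$
Apply Lemmas 3.3 and A.3 at $x=y$ and at $x=w$. With probability at least $1-\beta$, the error satisfies $\|\xi\|_\circ\le\theta^2\mathcal E$. This gives (3) for $u\in\mathcal K$. For $u\notin\mathcal K$, convexity puts $x_\Phi+\frac{\mathcal E}{\operatorname{gap}_\Phi(u)}(u-x_\Phi)$ in $\mathcal K$, and (3) follows again.

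In expectation, the master and the samples meet at most $H\min\{1,2kp\}\le H\sqrt{2kp}$ cells of a class. By (6) and (7), the cost is $\lesssim\Gamma_{\rm CSS}\sqrt{\delta/\nu}$.

**Step 4: reduction for SS and AveSS.** Put $s=\theta^2\nu/12$. It suffices to give, for each master, an estimator with mean squared error at most $s^2\|y-w\|^2$. Indeed, Lemma A.2 with $O(\log(1/\beta))$ copies then gives $\|\xi\|\le\frac12\theta^2\nu\|y-w\|$, which implies (3).

**Step 5: SS.** Let $N$ be one plus the number of classes. The *mass* of a class is the fraction of nodes in its cells, which is at most $Hp$. Let $P_i$ be the smallest mass of a class covering node $i$, with $P_i=1$ if there is none.

Summing class by class gives $\sum_i1/P_i\le nN$. By Cauchy–Schwarz, $n/N\le\sum_iP_i\le n$. Sample $k=\lceil4N\delta^2/s^2\rceil\lesssim(\delta/\nu)^2$ nodes with probabilities $\pi_i=P_i/\sum_lP_l$, and return
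$$d_o+\frac1k\sum_{l=1}^k\frac{d_{i_l}-d_o}{n\pi_{i_l}} .$$
This estimator is unbiased. We have $\|d_i-d_o\|\le2\delta\|y-w\|$ and $\sum_i1/(n^2\pi_i)\le N$, so its mean squared error is as required.

A class of mass $P$ has $\pi$-probability at most $NP^2$. The expected number of its cells met by the samples is therefore at most
$$\min\{H,\,kNH^2p^2\}\le(kN)^{1/4}H^{5/4}p^{1/2}.$$
The master adds at most $H\sqrt p$. The cost is $\lesssim\Gamma_{\rm SS}\sqrt{\delta/\nu}$.

**Step 6: AveSS.** Put $k=\delta^2/s^2$. If $k\ge1/2$, average $\lceil k\rceil$ uniform samples. AveSS gives the required error. In expectation, the samples and the master meet at most $H\min\{1,5kp\}\le H(5kp)^{1/4}$ cells of a class.

If $k<1/2$, return $d_i$ for one node $i$ drawn uniformly from the $\lceil kn\rceil$ nodes closest to $o$, including $o$. By AveSS, the mean squared error, bias included, is at most $(\delta^2/k)\|y-w\|^2=s^2\|y-w\|^2$. Considering the first scale at which the cell of $o$ has at least $kn$ nodes, we get
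$$\operatorname{dist}(o,i)\le4\log_2(2n)\sum_rr\cdot\mathbb 1\{\text{the cell of $o$ at scale $r$ has fewer than $kn$ nodes}\}.$$
At each scale, the probability of this event is at most twice the fraction of nodes in minor cells of size below $kn$. Indeed, if the largest cell is that small, the minor cells hold more than half of all nodes. A class containing such a cell has $p<2k<1$, so its mass is at most $Hp\le H(2kp)^{1/4}$.

In both cases, (6) bounds the cost by $\lesssim\Gamma_{\rm AveSS}\,k^{1/4}\lesssim\Gamma_{\rm AveSS}\sqrt{\delta/\nu}$. ∎

### B.4 Proof of Lemma 3.5

We use downward induction on $j$. For $j=J$, Lemma 3.1 and strong convexity give the factor $3\Delta/\nu_J\le\theta$.

Let $j<J$. Write $\nu=\nu_j$, $\mathcal G=\operatorname{gap}_\Phi$ and $\mathcal E=\mathcal G(w)$, and recall that $\lambda=(m^2-1)\nu$. The Moreau envelope
$$\mathcal M(x)=\min_u\Big\{\mathcal G(u)+\frac\lambda2\|u-x\|^2\Big\}$$
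is $\lambda$-smooth and strongly convex with parameter $\nu\lambda/(\nu+\lambda)=\lambda/m^2$. Its minimum is $0$, attained at $x_\Phi$. Let $V_t=V(y_t,z_t)$ as in Lemma A.1. Then $\|y_t-x_\Phi\|^2+\|z_t-x_\Phi\|^2\le V_t^2$, so
$$\|x_t-x_\Phi\|\le V_t,\qquad \|y_t-x_t\|\le\sqrt2\,V_t/m .$$

Put $b_t=5\mathcal E(1-\frac1{4m})^{2t}$. We prove by induction on $t\le T$ that
$$\nu V_t^2\le b_t,\qquad \mathcal G(y_t)\le m^2b_t .\tag{8}$$
The case $t=T$ gives the lemma. For $t=0$, the bounds $\mathcal M\le\mathcal G$ and $\lambda\ge\frac34m^2\nu$ give $\nu V_0^2\le(\frac83+2)\mathcal E\le b_0$.

Assume (8) for some $t<T$. Let $\Theta=\mathcal G+\frac\lambda2\|\cdot-x_t\|^2$. Its minimizer is $\bar y=x_t-\nabla\mathcal M(x_t)/\lambda$. With $S=2m^2b_t$, we have
$$\Theta(\bar y)\le\Theta(y_t)\le m^2b_t+\nu V_t^2\le S .$$
The minimality of $T$ gives $\mathcal E\le S/(2\theta)$.

Let $\xi$ be the error of the poll. Up to an additive constant, $\Phi_{y_t,g_t,\nu_{j+1}}$ equals $\tilde\Theta=\Theta+\langle\xi,\cdot-x_\Phi\rangle$. By (3),
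$$|\tilde\Theta(u)-\Theta(u)|\le\theta^2\Theta(u)+(\theta^2+\theta/2)S\quad\text{for all }u.\tag{9}$$
At $u=\bar y$ and at $u=y_t$, the right side is at most $\theta S$. The hypothesis for level $j+1$ now gives
$$\tilde\Theta(y_{t+1})\le(1-\theta)\tilde\Theta(\bar y)+\theta\tilde\Theta(y_t)\le\Theta(\bar y)+2\theta S .$$
Applying (9) at $y_{t+1}$, we obtain $(1-\theta^2)\operatorname{gap}_\Theta(y_{t+1})\le(\frac52\theta+2\theta^2)S$. Hence
$$\operatorname{gap}_\Theta(y_{t+1})\le3\theta S=6\theta m^2b_t .$$

The function $\Theta$ is $m^2\nu$-strongly convex, so $\nu\|y_{t+1}-\bar y\|^2\le12\theta b_t$. Lemma A.1 gives
$$\sqrt\nu\,V_{t+1}\le\Big(1-\frac1{2m}+m\sqrt{24\theta}\Big)\sqrt{b_t}\le\sqrt{b_{t+1}} .$$
Finally, since $b_{t+1}\ge\frac34b_t$,
$$\mathcal G(y_{t+1})\le\Theta(y_{t+1})\le\Theta(x_\Phi)+6\theta m^2b_t\le(\tfrac12+6\theta)m^2b_t\le m^2b_{t+1}.\qquad∎$$

### B.5 Proof of Theorem 3.6

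**An attempt passes with conditional probability at least $1/2$.** For every $w$, the function $\Phi$ in Algorithm 2 equals $\Phi_{w,\nabla\Phi(w),\nu_0}$ up to a constant. An attempt makes at most $2IT^J$ polls, and the subproblem of each is determined before its samples are drawn. So all of them are accurate with probability at least $1/2$.

In that case Lemmas 3.1 and 3.5 give, for the last $w$,
$$\|\nabla\Phi(y_k)\|^2\le9\Delta^2\|w-x_\Phi\|^2\le\frac{27\Delta^3\theta^I}{\nu_0}\|x_k-x_\Phi\|^2\le\frac{\nu_0^2}4\|x_k-x_\Phi\|^2 .$$
Strong convexity then gives $\|y_k-x_\Phi\|\le\frac12\|x_k-x_\Phi\|$. Hence $\|y_k-x_k\|\ge\frac12\|x_k-x_\Phi\|$, and the test in step 3 is passed. By Markov's inequality, a stage finishes within $8K$ attempts with probability at least $3/4$.

**Progress of a finished stage.** Let $v_k=\nabla f(y_k)$, $a_k=k/(2\nu_0)$ and $A_k=k(k+1)/(4\nu_0)$. Squaring the test gives $\langle v_k,y_k-x_k\rangle\le-\|v_k\|^2/(2\nu_0)$. By convexity and $A_kx_k=A_{k-1}y_{k-1}+a_kz_{k-1}$,
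$$\begin{aligned}A_k\operatorname{gap}_f(y_k)-A_{k-1}\operatorname{gap}_f(y_{k-1})&\le A_k\langle v_k,y_k-x_k\rangle+a_k\langle v_k,z_{k-1}-x_*\rangle\\&\le\tfrac12\|z_{k-1}-x_*\|^2-\tfrac12\|z_k-x_*\|^2,\end{aligned}$$
where the last step uses $a_k^2\le A_k/\nu_0$. Summing over $k$,
$$\operatorname{gap}_f(y_K)\le\frac{2\nu_0}{K^2}\|y_0-x_*\|^2\le\frac13\operatorname{gap}_f(y_0).$$
Each stage therefore multiplies the expected gap by at most $\frac34\cdot\frac13+\frac14=\frac12$.

**Messages.** We have $m^{2J}\le1200m^6n^{3/2}$. Hence $J=O(1+\log n/\log m)$ and $\log(1/\beta)=O(\log n)$. For $j<J$, one call of $\operatorname{RS}_0$ makes
$$T^{j+1}=T\,(T/m)^j\sqrt{\nu_j/\nu_0}$$
polls with parameter $\nu_j$. By Proposition 3.4, its expected cost is at most
$$(m\log n)^{O(1)}\,\big(O(\log m)\big)^J\,\Gamma\sqrt{\delta/\nu_0}=e^{O(\sqrt{\log n\log\log n})}\,\Gamma\sqrt{\delta/\nu_0}.$$
A stage has at most $8K=O(\sqrt{\nu_0/\mu})$ attempts. Each uses $O(\log n)$ such calls and $O(\log n)$ exact gradients. The exact gradients fit within the claimed bound because
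$$n\sqrt{\nu_0/\mu}\le n+\sqrt{n\kappa}\le n+\Gamma\sqrt\kappa .\qquad∎$$

## C Omitted Details of Section 4

### C.1 Proof of Proposition 4.2

Each $\psi_\omega$ is $2$-homogeneous and smooth away from the origin. It is therefore $C^1$ everywhere, and it suffices to bound Hessians at $x\ne0$.

Put $s=(x_\omega^2+x_{\omega^-}^2)^{1/2}$. The gradient and Hessian of $\log(s/\|x\|)$ have norms at most $2/s$ and $2/s^2$. The product $x_\omega x_{\omega^-}$ has size at most $s^2/2$, and its gradient has norm $s$. The product rule gives
$$\big\|\nabla^2\psi_\omega-\sigma_\omega(u_\omega u_{\omega^-}^\top+u_{\omega^-}u_\omega^\top)\big\|\le7\eta,$$
where $\sigma_\omega\in[0,1]$ is the value of the cutoff at $x$. For fixed $M$, the sum of these errors tends to zero with $\eta$.

**Strong convexity.** For every vector $v$,
$$\frac2{\sqrt b}\sum_{\omega\ne\varnothing}|v_\omega v_{\omega^-}|\le\sum_{\omega\ne\varnothing}\Big(v_\omega^2+\frac{v_{\omega^-}^2}b\Big)\le2\|v\|^2-v_\varnothing^2 .$$
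By (4), $\nabla^2F\succeq\mathrm{Id}$ for small $\eta$. Hence $f$ is $\mu$-strongly convex.

**Similarity.** For each $j$, the pairs $\{\omega^-,\omega\}$ with $\omega$ ending in $j$ are disjoint. For $j=1$ they avoid the root. The Hessians are block diagonal, so we may check each block separately.

In the first construction, the Hessian of $\|x\|^2-\mathbb 1_{j=1}x_\varnothing^2-2\Psi_j$ has eigenvalues in $[-o(1),4+o(1)]$ as $\eta\to0$. So each $F_i$ is convex. It differs from a common function by a term with $5\gamma/p$-Lipschitz gradient, and that term is present at only a fraction $2p$ of the nodes. Thus SS holds with constant $10\mu\gamma/p$. Bounding a variance by a second moment, AveSS holds with constant $\sqrt{50}\,\mu\gamma/\sqrt p$. For the respective choices of $\gamma$, these constants are at most $\delta$.

In the second construction, the term that is not common has a $3\gamma/(p\sqrt b)$-Lipschitz gradient. So SS holds with constant $6\mu\gamma/(p\sqrt b)\le\delta$. ∎

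The Hessian bounds remain valid if some of the $\psi_\omega$ are deleted. In particular, every permitted proximal problem remains strongly convex after such a deletion.

### C.2 Proof of Lemma 4.3

Put $\zeta=e^{-Z}/2$, which tends to zero with $\eta$. If $|x_\omega|,|x_{\omega^-}|\le\zeta\|x\|$, then $\psi_\omega$ and its gradient vanish at $x$.

**Step 1: known words.** Fix a schedule. In each block, assign to every node a set of *known* words, initially $\{\varnothing\}$.

- A message adds the sender's known words to those of the receiver.
- An oracle call at a node of $A_j$ adds every word that ends in $j$ and whose parent is known to that node.

These sets are closed under taking prefixes and depend only on the schedule.

Fix also the seed. Define an *ideal execution*, in which each oracle answers after deleting all $\psi_\omega$ whose parent $\omega^-$ is unknown to the calling node. For a deleted term of $\Psi_j$, both $\omega^-$ and $\omega$ remain unknown after the call, because $\omega^-$ does not end in $j$. By induction, everything a node sees or computes in the ideal execution is a function of the vectors $u_\omega$ of its known words.

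Let $x$ be a block of an ideal query, proximal answer or output. Let $\omega$ be unknown to the acting node after that step. Given the known vectors, $u_\omega$ is uniform on the unit sphere of a subspace of dimension at least $d_0-|\mathcal W|$. Therefore
$$\mathbb P\big(|x_\omega|>\zeta\|x\|\big)\le2e^{-(d_0-|\mathcal W|)\zeta^2/2}.$$
The numbers of schedules, steps, blocks and words are finite and independent of $d_0$. So for large $d_0$, with probability at least $3/4$, none of these events occurs for any schedule. We work on this event.

The deleted terms and their gradients then vanish at all ideal queries and proximal answers. Each ideal proximal answer thus satisfies the optimality condition of the true proximal problem, whose solution is unique. By induction over the steps, the real execution equals the ideal execution of its own schedule.

**Step 2: counting known words.** For an integer $0\le t<r/2$, enlarge each set of the packing to its closed $t$-neighborhood. The enlarged sets are disjoint. A message *enters* an enlarged set if its receiver is in the set and its sender is not.

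Each message enters for at most one choice of the set and of $t$. Hence for some $t$ there are at most $2C/r$ entering messages in total. Fix this $t$.

Consider one block, and let $N$ messages enter the enlarged sets of its group. Suppose that the output node knows the word $j_1\cdots j_\ell$. Then a time-ordered path of messages visits $A_{j_1},\dots,A_{j_\ell}$ in this order. Adjacent letters differ, so $j_2\cdots j_\ell$ is a subsequence of the labels of the $N$ entering messages. Among the $b^\ell$ words of length $\ell$, the known fraction is therefore at most
$$\frac{b\binom N{\ell-1}}{b^\ell}\le\Big(\frac{eN}{b(\ell-1)}\Big)^{\ell-1}\le\frac12\qquad\text{for }\ell\ge\ell_0:=\lceil6N/b\rceil+2 .$$
We always have $\ell_0\le6Q+3$. Since $bB\ge H/3$, the average of $\ell_0$ over the blocks is at most $36C/(rH)+3$.

**Step 3: the remaining error.** Let $x^\circ=\sum_\omega(q/\sqrt b)^{|\omega|}u_\omega$. For small $\eta$, all cutoffs equal $1$ near $x^\circ$. The identities
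$$1+2\gamma=\gamma(q+1/q),\qquad c=1+\gamma(1-q)$$
show that $\nabla F(x^\circ)$ is supported on the words of length $M$ and has norm $2\gamma q^{M+1}$. By strong convexity, as $M\to\infty$ we have $\|x_F-x^\circ\|\to0$ and $\operatorname{gap}_F(0)\to c$.

Let $\Pi$ be the projection onto the directions unknown to the output node, and let $x$ be this block of the output. Step 2 gives
$$\|\Pi x^\circ\|^2\ge\frac12\sum_{\ell=\ell_0}^Mq^{2\ell}.$$
As $M\to\infty$, the right side tends to $\frac{q^{2\ell_0}}{2(1-q^2)}\ge\frac c4q^{2\ell_0}$. Step 1 gives $\|\Pi x\|\le\zeta'\|x\|$ with $\zeta'=\zeta\sqrt{|\mathcal W|}$, so
$$\|\Pi x^\circ\|\le(1+\zeta')\|x-x^\circ\|+\zeta'\|x^\circ\| .$$
Take $M$ large and then $\eta$ small. Uniformly over $\ell_0\le6Q+3$, we obtain
$$\operatorname{gap}_F(x)\ge\tfrac12\|x-x_F\|^2\ge\tfrac1{10}\,q^{2\ell_0}\operatorname{gap}_F(0).$$
Finally, $\log(1/q)\le q^{-1/2}-q^{1/2}=1/\sqrt\gamma$. Averaging over the blocks and applying Jensen's inequality proves the lemma. ∎

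### C.3 Proof of Theorem 4.4

By Markov's inequality, an $\varepsilon$-accurate algorithm has relative gap at most $4\varepsilon$ with probability at least $3/4$. By Lemma 4.3, with probability at least $1/2$,
$$C\ge\frac{rH}{36}\Big(\frac{\sqrt\gamma}2\log\frac1{40\varepsilon}-3\Big).$$
Recall that $rH\le2n$ and $rH\sqrt\gamma=\Theta(\Gamma\sqrt\kappa)$. So some instance has
$$\mathbb EC\ge c_1\Gamma\sqrt\kappa\log(1/\varepsilon)-n,\tag{10}$$
with a universal $c_1>0$.

It remains to prove a bound of order $n$. Let $u$ be a uniform unit vector in $\mathbb R^d$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors with average $\bar g$. Set
$$f_i(x)=\frac\mu2\|x\|^2-\mu\langle v_i,x\rangle,\qquad v_i=u+s(g_i-\bar g).$$
These functions satisfy all three assumptions, and the relative gap at $\hat x$ is $\|\hat x-u\|^2$.

Fix a seed and a schedule with fewer than $n-1$ messages. Some node $i_0$ is not connected to the output node by used links, so $\hat x$ is a function of $(v_i)_{i\ne i_0}$. The Gaussian vector $(g_i-\bar g)_{i\ne i_0}$ is nondegenerate. As $s\to\infty$, the joint law of $u$ and $(v_i)_{i\ne i_0}$ therefore approaches a product law in total variation.

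The event $\|\hat x-u\|^2\le1/2$ requires $\hat x\neq0$ and $\langle u,\hat x\rangle\ge\|\hat x\|/\sqrt2$. Its probability is thus at most $e^{-d/4}+o(1)$ as $s\to\infty$. Take $d=Bd_0$ large and then $s$ large, and apply a union bound over schedules. With probability at least $3/4$, every such schedule has relative gap above $1/2$.

An $\varepsilon$-accurate algorithm must then send at least $n-1$ messages with probability at least $1/2$. So some instance has $\mathbb EC\ge(n-1)/2$. The larger of this bound and (10) is $\Omega(n+\Gamma\sqrt\kappa\log(1/\varepsilon))$. ∎
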